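# Sharp Order Bounds for Integral-Based Immersions and Canonical Realisations of Non-smooth Exogenous Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many states are needed by the internal models recently proposed for output regulation with non-periodic non-smooth exogenous signals. We first consider the integral-based immersion, which expresses the error-zeroing inputs through their repeated integrals with bounded coefficients. Suppose that these inputs span a space of dimension $N$ and grow at most like $t^\gamma$, and that the constants of integration are free. Then $2N+\lfloor\gamma\rfloor+1$ integrals always suffice, and for some signals no fewer do. With zero constants, or with superpolynomial growth, there may be no immersion of any order. Among controllable single-input filters without eigenvalues in the open right half-plane, the chain of integrators is the unique smallest one that serves all these signals. We then consider canonical realisations with a time-invariant Hurwitz filter. For persistently exciting trains of sufficiently fast decaying pulses, drawn from finite alphabets and timed by $k$ clocks, the order $N+k$ always suffices and cannot be lowered in general. This yields robust regulators of order $N+k$ for minimum-phase systems of relative degree one whose error-zeroing inputs are of this kind.

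## I. Introduction

A regulator that tracks or rejects a class of signals in spite of plant uncertainty must be able to generate the inputs that keep the error at zero. For linear time-invariant (LTI) systems this is the internal model principle [1], [2], and the Cayley–Hamilton theorem fixes the order of the model in advance. For nonlinear and periodic systems, that theorem is replaced by an *immersion* assumption, namely a linear relation between the error-zeroing input and its derivatives [3], [4]. For systems with periodic jumps, internal models have been built from a stable LTI filter followed by a time-varying output map [5].

Niu, Astolfi and Scarciotti [6], [7] extended the theory to signals that are neither smooth nor periodic. Since such signals cannot be differentiated, [6] introduced the *integral-based immersion*
$$R(t)+\sum_{i=1}^{d}a_i(t)\,\mathcal I^{[i]}[R](t)=0,\qquad t\ge\hat t. \tag{1}$$
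Here the row $R$ collects the error-zeroing inputs, $\mathcal I^{[i]}$ is the $i$-fold integral from the initial time, and the $a_i$ are bounded scalar functions. The regulator is then obtained through a *canonical realisation*, which uses a Hurwitz filter. In [6] the existence of (1) is an assumption, and both orders are selected numerically. This article asks whether there is an integral counterpart of the Cayley–Hamilton theorem. *Does a number of integrals that depends only on the number of signals always suffice, and could another filter do better than the integrators?*

To the best of our knowledge, this question has not been studied. Zha and Zhang [8] showed, for smooth time-varying systems, that a finite-dimensional asymptotic internal model exists exactly when the error-zeroing map has a finite linear parameterisation. Their model consists of copies of the exosystem, so it does not decide the existence of a scalar relation such as (1). The relations in [9] use derivatives. For stable filters, the theory of Kazantzis–Kravaris/Luenberger (KKL) observers gives generic order bounds for outputs of smooth finite-dimensional systems [10], [11]. Yi and Ortega [12] used that theory to show, under technical assumptions, that $N+1$ generic filters preserve the persistence of excitation of an $N$-dimensional regressor. That is a property of time averages. A canonical realisation requires a lower bound at every instant, for which we show that $N+1$ states are not enough in general.

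*Contributions.* We first show that (1) fails for every $d$ for a scalar square wave, so that the constants of integration must be left free (Section III-A). We then consider controllable filters without eigenvalues in the open right half-plane. For integer $\gamma$, we characterise those that serve all $N$-tuples of signals of growth $O(t^\gamma)$ (Section III-B). For every real $\gamma\ge0$, we deduce that the least order is $2N+\lfloor\gamma\rfloor+1$ and that only the chain of integrators attains it (Section III-C). Next, for persistently exciting pulse trains with $k$ clocks, we prove that the worst-case order of a time-invariant Hurwitz filter is exactly $N+k$, and we derive a robust regulator of this order (Section IV). A circuit example closes the article (Section V).

**Notation.** The symbol $\|\cdot\|$ denotes the Euclidean or induced norm, $\dagger$ the Moore–Penrose pseudoinverse, and $\otimes$ the Kronecker product. We write $\sigma_{\min}(X)=\min_{\|v\|=1}\|Xv\|$. Piecewise continuous functions are locally bounded and right-continuous, and $\sqcap$ is the right-continuous version of $\operatorname{sign}(\sin(\cdot))$. The letter $c$ denotes positive constants that may change from line to line. "Almost every" refers to Lebesgue measure. The initial time is $0$.

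## II. Preliminaries

Consider the single-input single-output system and explicit generator
$$\dot x=A(\mu)x+B(\mu)u+P(\mu)\omega,\qquad e=C(\mu)x+Q(\mu)\omega,\qquad \omega(t)=\Lambda(t)\omega_0. \tag{2}$$
The unknown parameter $\mu$ lies in a compact set $\mathcal K$. As in [6], $\Lambda$ is piecewise continuous and has a bounded inverse. If $\Psi_x(t,\mu)$ and $R^*(t,\mu)=\Delta^*(t,\mu)\Lambda(t)$ solve the regulator equations
$$\dot\Psi_x=A\Psi_x+BR^*+P\Lambda,\qquad 0=C\Psi_x+Q\Lambda, \tag{3}$$
then the input $R^*\omega_0$ keeps $e$ at zero along $x=\Psi_x\omega_0$. We are interested in the case
$$R^*(t,\mu)=R(t)U(\mu), \tag{4}$$
where $R:[0,\infty)\to\mathbb R^{1\times N}$ is known and piecewise continuous. We call such an $R$ a *signal*. For $\gamma\ge0$, $\mathcal S(N,\gamma)$ is the set of signals with $\|R(t)\|=O(t^\gamma)$ as $t\to\infty$.

*Remark 1.* Every signal whose entries are bounded away from zero arises in this way. Take $\Lambda(t)=\operatorname{diag}(R_i(t)/R_i(0))$, $\dot x=u-R(0)\omega$ and $e=x$. All the counterexamples below are of this type.

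A *filter* of order $m$ is a pair $(F,G)\in\mathbb R^{m\times m}\times\mathbb R^{m\times1}$. For $Z\in\mathbb R^{m\times N}$, let $X_Z$ solve
$$\dot X_Z=FX_Z+GR,\qquad X_Z(0)=Z. \tag{5}$$

**Definition 1 (Reproduction).** The filter *reproduces $R$ from $Z$* if there exist $\hat t\ge0$ and a bounded piecewise continuous row $H$ such that
$$R(t)=H(t)X_Z(t),\qquad t\ge\hat t. \tag{6}$$
It *reproduces $R$* if it does so from some $Z$.

Equivalently, each entry of $R$ is, on a half-line, an output of the internal model
$$\dot\xi=(F+GH(t))\xi,\qquad y=H(t)\xi. \tag{7}$$

This definition covers both constructions of [6]. A canonical realisation with constant matrices $F$ and $G$ is a model (7) with $F$ Hurwitz. For the immersion, let $(J_d,G_d)$ be the *chain of $d$ integrators*: $J_d$ has ones on the superdiagonal and zeros elsewhere, and $G_d=[0,\dots,0,1]^\top$. The rows of $X_0$ are then $\mathcal I^{[d]}[R],\dots,\mathcal I^{[1]}[R]$, and (6) is (1) with $H=-[a_d,\dots,a_1]$. A non-zero $Z$ adds constants of integration. In either case (7) is the companion-form model in the proof of [6, Lemma 2].

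We say that $R\in\mathcal S(N,\gamma)$ is *$\gamma$-exciting* if there exist $T,\delta>0$ such that
$$\int_t^{t+T}|R(\tau)v|\,d\tau\ge\delta t^\gamma\|v\| \tag{8}$$
for all $v\in\mathbb R^N$ and all large $t$. For $\gamma=0$ this is persistence of excitation.

**Lemma 1.** Let $R\in\mathcal S(N,\gamma)$. If
$$\liminf_{t\to\infty}t^{-\gamma}\sigma_{\min}(X_Z(t))>0, \tag{9}$$
then the filter reproduces $R$ from $Z$, with $H=RX_Z^\dagger$ for large $t$. If $R$ is $\gamma$-exciting, then (9) is also necessary.

*Proof.* Under (9), for large $t$, $X_Z^\dagger$ is a continuous left inverse of $X_Z$ and $\|H\|\le\|R\|/\sigma_{\min}(X_Z)$.

Conversely, if (6) holds, then $X_Zv$ solves (7), whose coefficients are bounded. Gronwall's inequality gives $|R(\tau)v|\le c\|X_Z(t)v\|$ for $\hat t\le t\le\tau\le t+T$. Integrating and using (8) gives (9). ∎

Section III concerns the following filters, which include those of [6].

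**Assumption 1.** The pair $(F,G)$ is controllable, and $F$ has no eigenvalue with positive real part.

*Remark 2.* Without either requirement the question is trivial. The pair $F=0$, $G=0$ reproduces every bounded signal from $Z=I_N$. If $F=\operatorname{diag}(1,\dots,N)$, then $e^{-tF}X_Z(t)$ has an invertible limit for almost every $Z$, so (9) holds at the price of exponentially diverging states.

Let $d_1,d_2,\dots$ be the multiplicities of the distinct eigenvalues of $F$ on the imaginary axis, with conjugate eigenvalues listed separately. Collect, with repetitions, the positive terms of all the lists
$$d_i-1,\quad d_i-3,\quad d_i-5,\ \dots$$
Order them as $\kappa_1\ge\dots\ge\kappa_r$, and set $\kappa_j=0$ for $j>r$. We call the $\kappa_j$ the *growth indices* of $F$.

**Lemma 2.** Suppose Assumption 1 holds. For $t\ge1$,
$$e^{tF}=L(t)D(t)K(t),\qquad D(t)=\operatorname{diag}(t^{\kappa_1},\dots,t^{\kappa_m}), \tag{10}$$
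where $L$ and $K$ are continuous and have the following properties.

1. $K(t)$ is invertible and converges to an invertible matrix $K_\infty$.
2. $L$ is bounded, and $\|L(t)y\|\ge c\|(y_1,\dots,y_r)\|$ for all $y\in\mathbb R^m$.

*Proof.* See Appendix A.

## III. Immersion Problem

We call a filter *universal* for $\mathcal S(N,\gamma)$ if it reproduces every signal in this class.

**Problem 1 (Universal Immersion Problem).** Among the filters satisfying Assumption 1, find the universal filters of least order.

### A. Role of the Constants and of the Growth Bound

We first explain why $Z$ is left free and why the growth is restricted. Let $\vartheta(t)=(-1)^{s(\lfloor t\rfloor)}$ be the Thue–Morse square wave, where $s(n)$ is the sum of the binary digits of $n$. Its switching times are one or two time units apart.

**Proposition 1.**

1. The signal $R=\vartheta$ satisfies (1) for no $d$.
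2. Let $R=1$ on $[0,1)$ and $R=2^{j^2}\vartheta$ on $[2^j,2^{j+1})$ for $j\ge0$. No chain of integrators reproduces $R$ from any $Z$.

*Proof.* We use Prouhet's identity [13]. The polynomial
$$\sum_{n<2^j}\vartheta(n)z^n=\prod_{i<j}\big(1-z^{2^i}\big)$$
has a zero of order $j$ at $z=1$. Hence $\vartheta$ is orthogonal on $[0,2^j]$ to all polynomials of degree less than $j$. The same holds on $[2^j,2^{j+1})$, where $\vartheta(t)=-\vartheta(t-2^j)$.

The entries of $e^{(t-\tau)J_d}G_d$ are polynomials in $\tau$ of degree less than $d$. Let $j\ge d$. In the first case, $X_0(2^j)=0$ while $|R(2^j)|=1$. In the second,
$$X_Z(2^j)=e^{(2^j-2^d)J_d}X_Z(2^d)=O\big(2^{j(d-1)}\big),$$
while $|R(2^j)|=2^{j^2}$. Both contradict (6). ∎

### B. Characterisation of the Universal Filters

**Theorem 1.** Suppose Assumption 1 holds, and let $g\ge0$ be an integer. The filter is universal for $\mathcal S(N,g)$ if and only if
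$$\kappa_N\ge g+2\qquad\text{or}\qquad\kappa_{N+1}\ge g+1. \tag{11}$$

We prove the two implications separately, each in a stronger form. For sufficiency, we choose $Z$ at random.

**Proposition 2.** Suppose Assumption 1 holds. Let $\gamma\ge0$, $\eta>0$ and an integer $q\ge N$ satisfy
$$(q-N+1)(\kappa_q-\gamma-\eta)>1. \tag{12}$$
Then each $R\in\mathcal S(N,\gamma)$ is reproduced from almost every $Z$, with $H(t)=O(t^{-\eta})$.

*Proof.* Let $Z$ have independent standard Gaussian entries. For an integer $n\ge1$, let $\Gamma_n$ consist of the first $q$ rows of
$$K(n)\Big(Z+\int_0^ne^{-\tau F}GR(\tau)\,d\tau\Big).$$
By (12) we have $q\le r$, so Lemma 2 gives
$$\sigma_{\min}(X_Z(n))\ge c\,n^{\kappa_q}\sigma_{\min}(\Gamma_n). \tag{13}$$
The columns of $\Gamma_n$ are independent Gaussian vectors. Their covariances are bounded below by $cI_q$, uniformly in $n$.

We estimate $\sigma_{\min}(\Gamma_n)$ by the standard distance argument, see [14]. If $\|\Gamma_nv\|\le\varepsilon$ for a unit vector $v$, then $|v_i|\ge N^{-1/2}$ for some $i$. Column $i$ therefore lies within $\sqrt N\varepsilon$ of the span of the other columns. Condition on those columns, and project column $i$ onto a subspace of dimension $q-N+1$ orthogonal to them. The projection has a density bounded independently of $n$ and of its mean. Summing over $i$ gives
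$$\operatorname{Prob}\big(\sigma_{\min}(\Gamma_n)\le\varepsilon\big)\le c\,\varepsilon^{q-N+1}.$$

For $\varepsilon=n^{\gamma+\eta-\kappa_q}$ these probabilities are summable, by (12). The Borel–Cantelli lemma and (13) show that, for almost every $Z$, we have $\sigma_{\min}(X_Z(n))\ge cn^{\gamma+\eta}$ for all large $n$.

Finally, for $t\in[n,n+1]$,
$$X_Z(n)=e^{(n-t)F}X_Z(t)-\int_n^te^{(n-\tau)F}GR(\tau)\,d\tau,$$
and the integral is $O(n^\gamma)$. Hence $\sigma_{\min}(X_Z(t))\ge ct^{\gamma+\eta}$ for large $t$. Lemma 1 concludes the proof. ∎

For necessity, a single signal must defeat all the uncountably many choices of $Z$. We use the following facts.

**Lemma 3.** Suppose Assumption 1 holds, and consider $\dot Y=FY+G\rho$ with $Y(t)\in\mathbb R^{m\times N}$.

1. There is $c_0$ such that each $V\in\mathbb R^{m\times N}$ equals $\int_0^1e^{(1-\tau)F}G\rho(\tau)d\tau$ for a continuous $\rho$ with $\sup\|\rho\|\le c_0\|V\|$.
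2. For every $\varepsilon>0$, every state can be steered to zero in an integer time by a piecewise continuous $\rho$ with $\sup\|\rho\|\le\varepsilon$.
3. There is a step function $\varpi:[0,1)\to\{-1,1\}^{1\times N}$ with linearly independent entries such that $\int_0^1e^{-\tau F}G\varpi(\tau)d\tau=0$.

*Proof.* See Appendix B.

**Proposition 3.** Suppose Assumption 1 holds, $g\ge0$ is an integer, $\kappa_N\le g+1$ and $\kappa_{N+1}\le g$. Then some $g$-exciting $R\in\mathcal S(N,g)$, with entries bounded away from zero, is reproduced from no $Z$.

*Proof.* The idea is to move one entry of $K(t)e^{-tF}X_Z(t)$ at a speed of order $\varepsilon/t$. Since $\kappa_N\le g+1$, this takes an input of size only $O(\varepsilon t^g)$. Since $\int dt/t$ diverges, the motion can change the sign of a determinant for an open set of matrices $Z$ at once.

*Step 1: Form of the signal.* With $\varpi$ from Lemma 3, set
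$$R(t)=(1+n)^g\varpi(t-n)+\rho(t),\qquad t\in[n,n+1). \tag{14}$$
We shall construct a piecewise continuous $\rho$ such that
$$\|\rho(t)\|\le\tfrac12(1+\lfloor t\rfloor)^g,\qquad \rho(t)=o(t^g). \tag{15}$$
Then $|R_i|\ge1/2$. Moreover, (8) holds with $\gamma=g$ and $T=2$, because the entries of $\varpi$ are independent.

The first term of (14) has no effect on the filter at integer times. Thus $X_Z(n)=Y_Z(n)$, where
$$\dot Y_Z=FY_Z+G\rho,\qquad Y_Z(0)=Z.$$
By Lemma 1, it suffices to obtain
$$\liminf_{n\to\infty}n^{-g}\sigma_{\min}(Y_Z(n))=0\quad\text{for every }Z. \tag{16}$$
If $m<N$, take $\rho=0$. From now on $m\ge N$.

*Step 2: Construction of $\rho$.* Let $E(\ell)\in\mathbb R^{m\times N}$ have upper $N\times N$ block $\operatorname{diag}(1,\dots,1,\ell)$ and zeros below it. Its derivative $E'$ has a single non-zero entry, equal to one, in position $(N,N)$. Choose a sequence $(Z_j)$ that has every $m\times N$ matrix as a limit point. Choose also $\varepsilon_j\downarrow0$, and set $t_0^+=0$.

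Suppose $\rho$ has been defined up to the integer $t_{j-1}^+$. Put $Z_j'=Z_j-K_\infty^{-1}E(-1)$. By Lemma 3(2), we can extend $\rho$, with $\|\rho\|\le\varepsilon_j$, up to an integer $t_j^->t_{j-1}^+$ at which $Y_{Z_j'}$ vanishes. By linearity, for every $Z$,
$$Y_Z(t_j^-)=e^{t_j^-F}\big(Z-Z_j+K_\infty^{-1}E(-1)\big). \tag{17}$$

Choose an integer $t_j^+\ge t_j^-e^{1/\varepsilon_j}$. On $[t_j^-,t_j^+]$ define
$$\ell_j(t)=-1+2\,\frac{\log(t/t_j^-)}{\log(t_j^+/t_j^-)},\qquad W_j(t)=K_\infty^{-1}E(-1)+\int_{t_j^-}^tK(\tau)^{-1}E'\,\dot\ell_j(\tau)\,d\tau.$$
The function $\ell_j$ increases from $-1$ to $1$, and $\dot\ell_j\le2\varepsilon_j/t$. By (10),
$$\|e^{tF}\dot W_j(t)\|=\dot\ell_j(t)\,\|L(t)D(t)E'\|\le c\,\varepsilon_jt^{\kappa_N-1}\le c\,\varepsilon_jt^g. \tag{18}$$

For each integer $n\in[t_j^-,t_j^+)$, use Lemma 3(1) to choose $\rho$ on $[n,n+1)$ such that
$$\int_n^{n+1}e^{(n+1-\tau)F}G\rho(\tau)\,d\tau=e^{(n+1)F}\big(W_j(n+1)-W_j(n)\big).$$
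By (18), $\|\rho\|\le c\,\varepsilon_j(1+n)^g$ on this interval, with $c$ independent of $j$ and $n$. Thus (15) holds if $\varepsilon_1$ is small enough. Induction from (17) gives, for every $Z$,
$$Y_Z(n)=e^{nF}\big(Z-Z_j+W_j(n)\big),\qquad t_j^-\le n\le t_j^+. \tag{19}$$

*Step 3: Every $Z$ fails.* Fix $Z$ and pass to a subsequence along which $Z_j\to Z$. Define
$$V_j(t)=K(t)\big(Z-Z_j+W_j(t)\big).$$
Since $K(t)\to K_\infty$, $t_j^-\to\infty$ and $\int\dot\ell_j=2$, we have
$$\sup_{t_j^-\le t\le t_j^+}\|V_j(t)-E(\ell_j(t))\|\to0. \tag{20}$$
For large $j$, the determinant of the upper $N\times N$ block of $V_j$ is therefore negative at $t_j^-$ and positive at $t_j^+$. It vanishes at some intermediate time $t_j$. Let $v_j$ be a unit vector in the kernel of that block at $t_j$.

The first $N$ entries of $V_j(t_j)v_j$ are zero, and the others tend to zero by (20). Since $\kappa_i\le g$ for $i>N$,
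$$e^{t_jF}\big(Z-Z_j+W_j(t_j)\big)v_j=L(t_j)D(t_j)V_j(t_j)v_j=o(t_j^g).$$
Let $n_j=\lfloor t_j\rfloor$. By (19),
$$Y_Z(n_j)v_j=e^{(n_j-t_j)F}L(t_j)D(t_j)V_j(t_j)v_j-\int_{n_j}^{t_j}e^{(n_j-\tau)F}e^{\tau F}\dot W_j(\tau)v_j\,d\tau.$$
Both terms are $o(n_j^g)$, the second by (18). This proves (16). ∎

*Proof of Theorem 1.* If (11) holds, then (12) holds with $\gamma=g$, a small $\eta$, and $q=N$ or $q=N+1$. Otherwise Proposition 3 applies, because the growth indices are integers. ∎

### C. Optimality of the Chain of Integrators

We can now solve Problem 1.

**Theorem 2.** Let $\gamma\ge0$ be real, and set $d^*=2N+\lfloor\gamma\rfloor+1$.

1. The chain of $d$ integrators is universal for $\mathcal S(N,\gamma)$ if and only if $d\ge d^*$. In this case each signal is reproduced from almost every $Z$, with coefficients $a_i(t)\to0$.
2. Every universal filter satisfying Assumption 1 has order at least $d^*$. If its order is $d^*$, it is similar to the chain of integrators.

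*Proof.* If $d\ge d^*$, the chain has $\kappa_N=d+1-2N>\gamma+1$, and Proposition 2 applies with $q=N$. It remains to prove the second statement, which contains the necessity in the first.

Put $g=\lfloor\gamma\rfloor$. A filter that is universal for $\mathcal S(N,\gamma)$ is universal for $\mathcal S(N,g)$, so (11) holds.

Suppose $\kappa_{N+1}\ge g+1$. An eigenvalue that contributes $n_i\ge1$ indices of size at least $g+1$ has multiplicity $d_i\ge2n_i+g$. Since $\sum n_i\ge N+1$, we get $m\ge2N+2+g>d^*$.

Suppose instead $\kappa_N\ge g+2$. An eigenvalue that contributes $n_i\ge1$ indices of size at least $g+2$ has $d_i\ge2n_i+g+1$. If $p$ eigenvalues contribute, then
$$m\ge2N+p(g+1)\ge d^*.$$
Equality forces $F$ to have a single eigenvalue, which lies on the imaginary axis. As $F$ is real, this eigenvalue is zero. A controllable pair with nilpotent $F$ is similar to $(J_m,G_m)$. ∎

In particular, $2N+1$ integrals suffice for any $N$ bounded signals. By (14), a vanishing perturbation of $N$ periodic square waves can already require all of them.

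**Corollary 1.** Suppose the entries of $R^*(\cdot,\mu)$ are piecewise continuous and $O(t^\gamma)$ for each $\mu\in\mathcal K$. With free constants of integration, they admit a common integral-based immersion if and only if they span a finite-dimensional space on some half-line. If the dimension is $N$, the order $2N+\lfloor\gamma\rfloor+1$ suffices.

*Proof.* The outputs of (7) form a finite-dimensional space, which proves necessity. Conversely, choose $N$ entries that form a basis on the half-line, so that (4) holds there, and apply Theorem 2. For large $t$, the matrix $X_ZU(\mu)$ solves (7) with output $R^*(\cdot,\mu)$. Its rows are repeated primitives of $R^*(\cdot,\mu)$. ∎

*Remark 3.* Since $\Lambda$ is invertible, the condition of Corollary 1 is equivalent to a factorisation $\Delta^*(t,\mu)=\Delta'(t)U'(\mu)$ on a half-line. This is the hypothesis of the augmentation-based model in [6, Section V-B]. The two models were judged in [6] to be similarly restrictive. With free constants and growth $O(t^\gamma)$, they exist for exactly the same families.

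*Remark 4.* Add to $R$, on $[0,1)$ only, a row $p$ of polynomials of degree less than $d$. For $t\ge1$ this replaces $X_0$ by $X_Z$, where $Z=\int_0^1e^{-\tau J_d}G_d\,p(\tau)d\tau$. The map $p\mapsto Z$ is a linear bijection. Hence, for $R\in\mathcal S(N,\gamma)$, the original relation (1) holds with $d=d^*$ after almost every such change of the initial transient.

## IV. Canonical Realisation Problem

An immersion is not yet a regulator, because the stabilisation method of [6] requires a model (7) with $F$ Hurwitz. Whichever internal model is chosen first, the final Hurwitz filter must reproduce $R$. By Theorem 1 no controllable Hurwitz filter is universal, so the signals must have some structure.

### A. Problem Formulation

**Definition 2 (Pulse Train).** A signal is a *pulse train with $k$ clocks* if
$$R(t)=\sum_{j=1}^k\sum_{n\ge0}\phi_{j,\alpha_j(n)}(t-n\tau_j), \tag{21}$$
where $\tau_j>0$ and the symbols $\alpha_j(n)\in\{1,\dots,M_j\}$ are arbitrary. The pulses $\phi_{j,a}:\mathbb R\to\mathbb R^{1\times N}$ are piecewise continuous, vanish for $t<0$, and are $O(e^{-\beta t})$ for some
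$$\beta>h:=\sum_{j=1}^k\frac{\log M_j}{\tau_j}.$$

The decay requirement holds automatically for pulses of finite duration. The class contains periodic signals, arbitrary bit streams, and pulse width modulation with quantised duty cycles. It is preserved by proper LTI filters whose poles have real part less than $-h$.

**Problem 2 (Realisation Order Problem).** Find the least $m$ such that every persistently exciting pulse train with $N$ entries and $k$ clocks is reproduced by some Hurwitz filter of order $m$.

### B. Solution of the Realisation Order Problem

For $k\le N$ the answer is $N+k$. In the worst case each clock costs one state, while the symbol sequences cost none.

**Theorem 3.**

1. Let $R$ be a persistently exciting pulse train with $k$ clocks, and let $m\ge N+k$. For almost every $(\lambda_1,\dots,\lambda_m)\in(h,\infty)^m$, the filter
$$F=-\operatorname{diag}(\lambda_1,\dots,\lambda_m),\qquad G=[1,\dots,1]^\top$$
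satisfies (9) with $\gamma=0$ for every $Z$, and hence reproduces $R$.

2. Let $1\le k\le N$, and let $\nu_1,\dots,\nu_k>0$ be rationally independent. Then
$$R(t)=\big[\sqcap(\nu_1t),\dots,\sqcap(\nu_kt),\ \sqcap(2\nu_1t),\sqcap(4\nu_1t),\dots,\sqcap(2^{N-k}\nu_1t)\big], \tag{22}$$
with the second group absent if $k=N$, is a persistently exciting pulse train with $k$ clocks. No Hurwitz filter of order less than $N+k$ reproduces it.

The first part adapts an argument of Coron [15], used for KKL observers in [10]. We replace the smooth state space by a set of finite box dimension, as in [16]. The dependence of such dimensions on the speed of a filter was observed in [17].

*Proof of part 1.* Fix $\lambda_0\in(h,\beta)$. It suffices to consider tuples in $(\lambda_0,\infty)^m$, and then let $\lambda_0\downarrow h$ along a sequence.

*Step 1: The space of pasts.* Let $\mathcal P$ be the set of $p=(\theta_j,w_j)_{j\le k}$, where $\theta_j\in[0,\tau_j]$ and $w_j=(w_j(i))_{i\ge0}$ is a sequence in $\{1,\dots,M_j\}$. It is compact for the metric
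$$\operatorname{dist}(p,p')=\max_j\max\big\{|\theta_j-\theta_j'|,\ e^{-\lambda_0\tau_ji_j}\big\},$$
where $i_j$ is the first index at which $w_j$ and $w_j'$ differ, or $\infty$ if they agree. Fixing each phase to accuracy $\varepsilon$, and the first $\lceil\log(1/\varepsilon)/(\lambda_0\tau_j)\rceil$ symbols of each $w_j$, covers $\mathcal P$ by $O(\varepsilon^{-k-h/\lambda_0})$ sets of diameter at most $\varepsilon$.

To $p$ we associate the bounded function
$$r_p(s)=\sum_{j=1}^k\sum_{i\ge0}\phi_{j,w_j(i)}(\theta_j+i\tau_j-s),\qquad s\ge0.$$
The map $p\mapsto r_p$ is continuous into $L^1(0,T)$, by the decay of the pulses and the continuity of translations in $L^1$.

Define $p(t)$ by $\theta_j=t-\tau_j\lfloor t/\tau_j\rfloor$ and $w_j(i)=\alpha_j(\lfloor t/\tau_j\rfloor-i)$, with $\alpha_j(n)=1$ for $n<0$. Then
$$r_{p(t)}(s)=R(t-s)+O\big(e^{-\beta(t-s)}\big),\qquad 0\le s\le t. \tag{23}$$
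Let $\mathcal Q$ be the set of pairs $\zeta=(p,v)$, where $p$ is a limit point of $p(t)$ as $t\to\infty$ and $v\in\mathbb R^N$ is a unit vector. It is covered by $O(\varepsilon^{-\varrho})$ sets of diameter at most $\varepsilon$, where
$$\varrho=N-1+k+h/\lambda_0<m. \tag{24}$$

*Step 2: The filter outputs.* For $p\in\mathcal P$ and $\|v\|=1$, set
$$f(p,v,\lambda)=\int_0^\infty e^{-\lambda s}r_p(s)v\,ds.$$
This function is holomorphic for $\operatorname{Re}\lambda>0$. If $(p,v)\in\mathcal Q$, then (8) and (23) give $\int_0^T|r_pv|\ge\delta$. Hence $f(p,v,\cdot)$ is not identically zero.

The Laplace transform of $s\mapsto\phi(y-s)$ is
$$\psi(y,\lambda)=\int_0^ye^{-\lambda(y-\tau)}\phi(\tau)\,d\tau.$$
For $\lambda$ in a compact subset of $\{\operatorname{Re}\lambda>\lambda_0\}$, both $\psi$ and $\partial_y\psi=\phi-\lambda\psi$ are $O(e^{-\lambda_0y})$. Summing over the pulses shows that $f$ is Lipschitz in $(p,v)$, uniformly on such compact sets. By Cauchy's estimates, the same is true of each derivative of $f$ in $\lambda$.

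*Step 3: Bad tuples form a null set.* Call $(\lambda_1,\dots,\lambda_m)$ *bad* if some $\zeta\in\mathcal Q$ satisfies $f(\zeta,\lambda_i)=0$ for all $i$. Each of these zeros has finite order. Thus there are integers $n_i\ge0$ and $l\ge1$ such that $f_i=\partial_\lambda^{n_i}f$ satisfies
$$f_i(\zeta,\lambda_i)=0,\qquad|\partial_\lambda f_i(\zeta,\lambda_i)|\ge1/l,\qquad\lambda_0+1/l\le\lambda_i\le l. \tag{25}$$

Fix one of the countably many choices of $(n_1,\dots,n_m,l)$. If $(\zeta,\lambda)$ and $(\zeta',\lambda')$ both satisfy (25), Taylor's formula and Step 2 give
$$|\lambda_i-\lambda_i'|/l-c|\lambda_i-\lambda_i'|^2\le|f_i(\zeta,\lambda_i')|\le c\operatorname{dist}(\zeta,\zeta').$$
Within any cube of side $1/(2cl)$, it follows that $|\lambda_i-\lambda_i'|\le2cl\operatorname{dist}(\zeta,\zeta')$. The tuples satisfying (25) in this cube are therefore covered by $O(\varepsilon^{-\varrho})$ cubes of side $O(\varepsilon)$. By (24) they form a null set, and hence so do all bad tuples.

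*Step 4: Conclusion.* By (23), the $i$-th entry of $X_Z(t)v$ is $f(p(t),v,\lambda_i)+o(1)$, uniformly over unit vectors $v$. If (9) fails, compactness and continuity give $\zeta\in\mathcal Q$ with $f(\zeta,\lambda_i)=0$ for all $i$. The tuple is then bad. ∎

*Proof of part 2.* The signal (22) has the form (21) with $\tau_j=2\pi/\nu_j$ and $M_j=1$. Write $R(t)=\mathcal R(\nu_1t,\dots,\nu_kt)$. The entries of $\mathcal R$ are orthonormal step functions on $\mathbb R^k/2\pi\mathbb Z^k$ with its normalised measure. By Weyl's equidistribution theorem,
$$\frac1T\int_t^{t+T}R^\top R\,d\tau\to I_N\qquad(T\to\infty),$$
uniformly in $t$. Since $R$ is bounded, (8) follows.

Let $F$ be Hurwitz, and put $\nu=(\nu_1,\dots,\nu_k)$. Then $X_Z(t)-\mathcal X(t\nu)\to0$, where
$$\mathcal X(\theta)=\int_0^\infty e^{sF}G\,\mathcal R(\theta-s\nu)\,ds.$$
Each column of $\mathcal X$ is the periodic response to one square wave, so $\mathcal X$ is continuous. Every point of the torus is a limit point of $t\nu$. If the filter reproduces $R$, Lemma 1 therefore shows that $\mathcal X(\theta)$ has rank $N$ for every $\theta$.

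Replacing $\theta_j$ by $\theta_j+\pi$ changes the sign of column $j$ and leaves the other columns unchanged. The columns thus span a subbundle $\mathcal V$ of the trivial bundle of rank $m$ over $\mathbb R^k/\pi\mathbb Z^k$. It is the sum of a trivial bundle and $k$ line bundles, the $j$-th being the pull-back of the Möbius bundle on the $j$-th circle.

We use the Stiefel–Whitney classes [18, §4]. The total class $w$ is multiplicative under direct sums, equals $1$ for trivial bundles, and has no terms of degree above the rank. The mod 2 cohomology ring of the torus is
$$\mathbb Z_2[x_1,\dots,x_k]/(x_1^2,\dots,x_k^2),$$
and $w(\mathcal V)=\prod_j(1+x_j)$. Hence
$$w(\mathcal V^\perp)=w(\mathcal V)^{-1}=\prod_{j=1}^k(1+x_j).$$
The term $x_1\cdots x_k$ is non-zero, so $m-N=\operatorname{rank}\mathcal V^\perp\ge k$. ∎

*Remark 5.* The constant-rank hypothesis of [6, Proposition 2] does not by itself make $H$ bounded. Indeed, $e^{-tF}X_Z(t)$ is the translate by $Z$ of a locally Lipschitz curve. For $m=N+1$ the rank-deficient matrices have codimension two, so for almost every $Z$ the rank equals $N$ at all times. Yet for (22) with $k\ge2$ no bounded $H$ exists. The uniform condition (9) is needed.

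The finiteness of the alphabets cannot simply be dropped.

**Proposition 4.** For every $m$ there is a scalar signal with values $\pm1$, and at most $m$ switchings inside each interval $(n,n+1)$, that no Hurwitz filter of order at most $m$ reproduces.

*Proof.* Consider the step functions $[0,1)\to\{-1,1\}$ with at most $m$ sign changes. Choose a sequence $(\varsigma_j)$ of them that has each of them as a limit point in $L^1$. Let $R$ consist of $j$ consecutive copies of $\varsigma_j$, for $j=1,2,\dots$

Given the filter, the Hobby–Rice theorem (stated in Appendix B) provides one such function $\varsigma$ with $\int_0^1e^{-\tau F}G\varsigma\,d\tau=0$. Since $F$ is Hurwitz, $X_Z$ is bounded, and at the end of the $j$-th group of copies
$$\|X_Z\|\le c\big(\|e^{jF}\|+\|\varsigma_j-\varsigma\|_{L^1}\big).$$
Thus (9) fails. As $|R|=1$, the signal is persistently exciting and Lemma 1 applies. ∎

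### C. Robust Regulation

**Corollary 2.** Suppose the matrices in (2) are continuous in $\mu$. Suppose that, for each $\mu\in\mathcal K$, the system is minimum phase with $b=C(\mu)B(\mu)>0$. Let (3) and (4) hold, with $R$ a persistently exciting pulse train with $k$ clocks.

Take $(F,G)$ of order $N+k$ from Theorem 3(1). Set $H=RX_0^\dagger$ after a sufficiently large time $\hat t$, and $H=0$ before it. Then, for every sufficiently large gain $k_e$, the regulator
$$\dot\xi=F\xi+Gu,\qquad u=H(t)\xi-k_ee \tag{26}$$
makes the unforced closed loop exponentially stable and achieves $e(t)\to0$, for all $\mu\in\mathcal K$ and all initial conditions.

*Proof.* We use the high-gain argument of [6, Proposition 3]. For $\omega=0$, write the plant as
$$\dot z=A_{11}z+A_{12}e,\qquad\dot e=A_{21}z+A_{22}e+bu,$$
with $A_{11}$ Hurwitz. With $\chi=\xi-Ge/b$, we obtain
$$\dot\chi=F\chi-\frac{GA_{21}}{b}z+\frac{FG-GA_{22}}{b}e,\qquad \dot e=A_{21}z+bH\chi+(A_{22}+HG-bk_e)e.$$
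The $(z,\chi)$ subsystem is a Hurwitz LTI system driven by $e$. Since $H$ is bounded, its quadratic Lyapunov function plus $e^2$ proves exponential stability for large $k_e$. The estimates are locally uniform in $\mu$, so one lower bound on $k_e$ serves all of $\mathcal K$.

For $t\ge\hat t$, the pair $(x,\xi)=(\Psi_x\omega_0,\,X_0U(\mu)\omega_0)$ solves the forced closed loop with $e=0$. Every other solution converges to it. ∎

## V. Illustrative Example

Consider an inductor $L_c$ in series with a resistor $R_c$, both uncertain in compact positive intervals. The current $x$ is to be regulated to zero in the presence of $N$ switching voltage sources with unknown amplitudes $v$:
$$L_c\dot x=-R_cx+u-R(t)v,\qquad e=x.$$
The error-zeroing input is $R(t)v$.

First let $N=1$ and $R=\vartheta$. By Proposition 1, relation (1) fails at every order. However, $|\mathcal I^{[1]}[\vartheta]|\le1$, so a single integrator started at $Z=2$ gives an immersion.

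Theorem 3 predicts a regulator of order two, and the poles $-2$ and $-4$ can be checked by hand. Let $(\lambda_1,\lambda_2)=(2,4)$, and let $y_i$ be $\lambda_i$ times the $i$-th entry of $X_0$. Then $\dot y_i=\lambda_i(R-y_i)$ and $|y_i|\le1$. Switchings are at least one time unit apart. Hence, at time $s$ after a switching to $+1$ and until the next switching,
$$y_i=1-c_ie^{-\lambda_is},\qquad 2(1-e^{-\lambda_i})\le c_i\le2.$$
It follows that
$$(1-y_1)^2=\frac{c_1^2}{c_2}(1-y_2)\ge1.49\,(1-y_2).$$
This excludes $\max_i|y_i|\le0.1$, and switchings to $-1$ are symmetric. Thus (9) holds, and (26) solves the problem with $\hat t=1$ and a large gain.

Now let there be three square-wave sources. If their frequencies are $\nu_1$, $2\nu_1$ and $4\nu_1$, the least order of a Hurwitz filter reproducing them is exactly four. If their frequencies are rationally independent, it is exactly six. Both values follow from Theorem 3.

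## VI. Conclusion

We have shown that any $N$ signals of growth $O(t^\gamma)$ admit an integral-based immersion of order $2N+\lfloor\gamma\rfloor+1$, once the constants of integration are free. No other filter satisfying Assumption 1 is universal at this or a lower order, up to similarity. For persistently exciting pulse trains with $k\le N$ clocks, the worst-case order of a canonical realisation with a time-invariant filter is $N+k$. Individual signals may need fewer states, and the lower bounds do not cover filters with time-varying matrices.

## Appendix

### A. Proof of Lemma 2

For $t\ge1$,
$$\begin{bmatrix}1&t\\0&1\end{bmatrix}=\begin{bmatrix}1&0\\1/t&1\end{bmatrix}\begin{bmatrix}t&0\\0&1/t\end{bmatrix}\begin{bmatrix}1/t&1\\-1&0\end{bmatrix}.$$
The outer factors are invertible and have invertible limits. Take the $(d-1)$-th symmetric power of this identity. This operation is a continuous homomorphism into the invertible $d\times d$ matrices, and it gives
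$$e^{t\mathcal N_d}=L_d(t)\operatorname{diag}(t^{d-1},t^{d-3},\dots,t^{1-d})K_d(t).$$
Here $\mathcal N_d$ is nilpotent with a single Jordan block, and $L_d$ and $K_d$ are invertible with invertible limits.

By controllability, each eigenvalue of $F$ has a single Jordan block. Hence $F$ is similar over $\mathbb R$ to the direct sum of a Hurwitz matrix $F_s$, at most one block $\mathcal N_d$, and blocks $\Omega\otimes I_d+I_2\otimes\mathcal N_d$ with $\Omega$ skew-symmetric of size two. A block of the last kind has exponential $e^{t\Omega}\otimes e^{t\mathcal N_d}$. We include the orthogonal matrix $e^{t\Omega}$ in the left factor, and $e^{tF_s}$ in the middle factor.

After a permutation of coordinates we obtain
$$e^{tF}=\tilde L(t)\operatorname{diag}\big(t^{\kappa_1},\dots,t^{\kappa_r},S(t)\big)K(t).$$
The matrices $\tilde L$, $\tilde L^{-1}$ and $S$ are bounded and continuous, and $K$ has the required properties. Take $L=\tilde L\operatorname{diag}(I_r,S)$. ∎

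### B. Proof of Lemma 3

The first statement follows from the invertibility of the controllability Gramian on $[0,1]$.

The second is the classical null controllability with bounded inputs, see [19, Section 3.6]. We recall the argument for a single column, which suffices. The states that can be steered to zero as required form a convex set. By the first statement, this set contains all finite sums $\sum_{n\ge1}e^{-nF}y_n$ with $\|y_n\|\le\varepsilon/c_0$.

If the set were not $\mathbb R^m$, some non-zero functional $a^\top$ would be bounded above on it. This would give $\sum_n\|e^{-nF^\top}a\|<\infty$. That is impossible, because $-F^\top$ has no eigenvalue with negative real part.

For the third statement we use the Hobby–Rice theorem [20]. Given $m$ real integrable functions on a bounded interval, there is a step function with values $\pm1$ and at most $m$ sign changes that is orthogonal to all of them.

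Split $[0,1)$ into $N$ equal intervals, and apply the theorem on each to the entries of $e^{-\tau F}G$. Let $\varsigma$ be the concatenation of the resulting functions. Define $\varpi_j=\varsigma$ on the first $j$ intervals and $\varpi_j=-\varsigma$ on the others. Each $\varpi_j$ has the required zero integral. The $N$ functions $\varpi_j+\varpi_N$ have strictly increasing non-empty supports, so they are linearly independent. Hence so are the $\varpi_j$. ∎
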